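# Polynomial-Time Locally-Bounded Compression in Every Norm for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally-bounded compressor must reproduce every vector of a region $K\subset\mathbb R^d$ up to an error in a set $B$. Its shortest possible message length is the metric entropy $\mathcal E$ of the pair, but for general norms the known ways of approaching this length take exponential time. We give a polynomial-time compressor for any two norm balls accessed through evaluation oracles. It uses a common random seed, drawn once, and with high probability it then meets the error bound on all of $K$. For every norm and fixed $\delta\in(0,1)$, it compresses the unit ball with error $1-\delta$ using $\log_2(1+\frac1{1-\delta})+o(1)$ bits per coordinate as $d\to\infty$. This tends to one bit as $\delta\to0$, which is optimal in the worst case over norms. When both norms are within a polynomial factor of the $\ell_\infty$-norm, the message length is at most $(1+o(1))(\mathcal E+d)$. For Euclidean error it improves to $(1+o(1))(\mathcal E+d/2)$, and no decoder making $2^{o(d)}$ oracle calls can lower the constant $1/2$. As an application, distributed nonconvex optimization over a spanning tree has a dimension-free round complexity in every such norm, with $\mathcal O(d)$-bit messages.

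## I. Introduction

In many learning and control systems, $n$ networked agents cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the possibly nonconvex cost $f_i$ is known only to agent $i$. When $d$ is large, the exchanged vectors have to be compressed.

Wang et al. [1], building on [2], [3], showed that very little is required of the compressor. It is enough that inputs in an $\ell_p$-ball be reproduced with an error in a slightly smaller ball. For these *locally-bounded* compressors they bound the average squared gradient over $T$ iterations by $\mathcal O(n^{1/4}\tilde d/\sqrt T)$, or by $\mathcal O(n^{1/3}\tilde d^{2/3}/T^{2/3})$ after one exact round. The factor $\tilde d$ converts between the norm of the compressor and the norm of the problem. It equals $\sqrt d$ for the 1-bit compressor, which is tied to the $\ell_\infty$-norm. Such factors can be avoided if the compressor works in the norm of the problem, a need that also arises for non-Euclidean training methods [4]. This leads to a basic question: how few bits does a locally-bounded compressor need in a given norm, if it must run in polynomial time?

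Efficient constructions are known for special norms. In the Euclidean norm, Kashin representations give constant error with $\mathcal O(d)$ bits [5]–[7], and quantizers for $\ell_p$-norms are studied in [8].

In a general norm, a locally-bounded compressor is a covering of a convex body by smaller copies of itself, together with a way to find and name the copy containing the input. Rogers and Zong [9] proved that economical coverings exist. Algorithms that construct comparable coverings take time $2^{\mathcal O(d)}$ [10], [11]. The general-purpose polynomial-time method that we know of approximates the body by an ellipsoid [12] and then quantizes each coordinate, which costs $\mathcal O(d\log d)$ bits. Table I summarizes these results.

**Table I.** Compressing the unit ball of a norm with fixed error $\lambda\in(0,1)$ in that norm.

| Method | Norm | Bits | Time |
|---|---|---|---|
| Scalar quantizer | $\ell_\infty$ | $\lceil d\log\lceil1/\lambda\rceil\rceil$ | polynomial |
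| Kashin representation [5]–[7] | $\ell_2$ | $\mathcal O(d)$ | polynomial |
| Covering theorem [9] | any | $d\log(1+1/\lambda)+\mathcal O(\log d)$ | existence only |
| Covering algorithms [10], [11] | any | $\mathcal O(d)$ | $2^{\mathcal O(d)}$ |
| Ellipsoid and scalar quantizer | any | $\mathcal O(d\log d)$ | polynomial |
| Theorem 2 (common seed) | any | $d\log(1+1/\lambda)+o(d)$ | polynomial |

To our knowledge, two questions have remained open: (i) whether every norm admits an efficient compressor with a bounded number of bits per coordinate, and (ii) how many bits must be paid for efficiency, compared with the best compressor for the same region and error.

### A. Main Contributions

Our compressors access norms through evaluation oracles and use a common random seed. Asymptotic statements refer to $d\to\infty$.

(i) For any region $K$ and error set $B$ that are norm balls, we construct a polynomial-time compressor. If both norms are within a polynomial factor of the $\ell_\infty$-norm, its message length matches the Rogers–Zong bound to first order. It therefore exceeds the optimum by at most one bit per coordinate, up to lower-order terms (Theorem 1).

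(ii) For a single norm, no such restriction is needed. Error $\lambda$ on the unit ball costs $\log(1+1/\lambda)+o(1)$ bits per coordinate (Theorem 2). Thus any fixed budget above one bit per coordinate gives a dimension-free contraction in every norm. In the $\ell_\infty$-norm, a budget below one bit gives none.

(iii) For Euclidean error we determine the worst-case price of efficiency. Suppose that $K$ is as in (i) and can be covered by $2^{\mathcal E}$ unit balls. Then error $\lambda$ is achievable with $\mathcal E+\frac d2\log(1+\lambda^{-2})$ bits to first order (Theorem 3). The second term is necessary for decoders making $2^{o(d)}$ oracle calls (Theorem 4). At $\lambda=1$, the price is exactly half a bit per coordinate.

(iv) We apply the compressor to (1), with costs that are $\ell$-smooth in an arbitrary norm. On a network of diameter $D$ with a known spanning tree, an $\varepsilon$-stationary point is found in $\mathcal O(D\ell(f(x_0)-f^*)/\varepsilon^2)$ rounds plus a logarithmic start-up term (Theorem 5). The constant does not depend on $d$, $n$, or the norm.

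### B. Organization and Notations

Section II gives the definitions and assumptions, and Section III describes the algorithms. Section IV contains the analysis and the main results. Section V concludes, and the remaining proofs are in the Appendix.

**Notations:** Logarithms are to base 2, and $d\ge4$. A *norm ball* $K$ is the closed unit ball of a norm $\|\cdot\|_K$. The Euclidean ball is $B_2$. We write $\operatorname{dist}(y,K)$ and $\Pi_K(y)$ for the Euclidean distance to $K$ and the Euclidean projection onto $K$. Sums of sets are Minkowski sums. The covering number $N(K,B)$ is the least number of translates of $B$ that cover $K$.

## II. Problem Formulation

### A. Locally-Bounded Compressors and Their Cost

**Definition 1.** A *$b$-bit $(K,B)$-compressor* is a map $\mathcal C=\mathrm{Dec}\circ\mathrm{Enc}$ such that $\mathrm{Enc}$ maps $K$ into a prefix-free set of binary strings of length at most $b$, and

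$$\|\mathcal C(x)-x\|_B\le1,\qquad\forall x\in K.$$

**Remark 1.** Up to rescaling the output, [1, Definition 1] is the case in which $K$ is an $\ell_p$-ball and $B=(1-\delta)K$. That definition places no limit on the message length or the running time.

Define the *metric entropy* and the *volumetric rate* by

$$\mathcal E(K,B)=\log N(K,B),\qquad \mathcal R(K,B)=\log\frac{\operatorname{vol}(K+B)}{\operatorname{vol}(B)}.$$

The outputs of a compressor are the centers of a covering, so the least possible $b$ is $\lceil\mathcal E(K,B)\rceil$. The Rogers–Zong bound [9] states that $\mathcal E\le\mathcal R+\mathcal O(\log d)$. In the other direction, enlarging each member of an optimal covering gives

$$\operatorname{vol}(K+rB)\le2^{\mathcal E(K,B)}(1+r)^d\operatorname{vol}(B),\qquad r>0.\tag{2}$$

In particular, $\mathcal R\le\mathcal E+d$.

**Assumption 1.** Each norm under consideration satisfies $\kappa^{-1}\|y\|_\infty\le\|y\|\le\kappa\|y\|_\infty$ for a known $\kappa\ge1$. All parties use the same deterministic oracle, which evaluates the norm at a rational point to any requested precision.

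**Definition 2.** An *efficient $b$-bit $(K,B)$-compressor* consists of deterministic algorithms $\mathrm{Enc}$ and $\mathrm{Dec}$ that read a common seed and run in time $\operatorname{poly}(d,\log\kappa)$, oracle calls included. With probability at least $1-2^{-d}$ over a uniformly random seed, they satisfy Definition 1.

**Remark 2.** The seed has polynomial length, and the encoder reads its input to finite precision. A good seed works for all inputs simultaneously. It can therefore be reused indefinitely, even when later inputs depend on earlier outputs.

### B. Communication Network and Cost Functions

The following assumptions are used only for the application to (1). Let $\|\cdot\|$ be a norm and $\|\cdot\|_*$ its dual.

**Assumption 2.** The network is undirected and connected, with known diameter $D\ge1$. A rooted spanning tree of depth at most $D$ has been set up. Agent $i$ and its parent know the size $n_i$ and the height $h_i$ of the subtree rooted at $i$.

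**Assumption 3.** For a known $\ell>0$ and all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le\ell\|x-y\|$.

**Assumption 4.** We have $f^*=\inf f>-\infty$. The agents share a starting point $x_0$ and a positive bound $G\ge\max_i\|\nabla f_i(x_0)\|_*$.

**Assumption 5.** The Polyak–Łojasiewicz (P–L) condition $\frac12\|\nabla f(x)\|_*^2\ge\nu(f(x)-f^*)$ holds for some $\nu>0$ and all $x$.

## III. Compression Algorithm

### A. Algorithm Design

Every point of $x+B$ is an acceptable reconstruction of $x$. This set fills a fraction $2^{-\mathcal R}$ of $K+B$, a body known to the decoder. Among about $2^{\mathcal R}$ common random points of $K+B$, one is likely to be acceptable, and its index is a message of about $\mathcal R$ bits. Finding that point takes exponential time. We replace this search by a sequence of searches, each over polynomially many candidates.

Sending the index of an accepted common sample is a standard technique [14]. Such searches have been divided into pieces of controlled divergence for protocol compression [15] and for model compression [16]. Sampling along a tree by approximate counting goes back to [17]. We combine these ideas with volume computation [13] to obtain a worst-case covering.

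**Cells.** Let $\Omega=[-\rho,\rho]^d$, where $\rho=\mathcal O(\kappa)$ is a power of two large enough for $\Omega$ to contain all bodies used below. Halve $\Omega$ along the coordinates in cyclic order until the pieces are cubes of side $h\in(\frac1{8d\kappa},\frac1{4d\kappa}]$. This gives a binary tree of depth

$$H=\mathcal O(d\log(d\kappa)),\qquad H\ge d.$$

A node is a binary string $v$ of length $|v|\le H$, and $\Omega_v$ is its closed box. The boxes of the leaves are called *cells*.

**Tree models.** Put $\gamma=1/(30H)$. For a probability distribution $P$ on the leaves, let $P(v)$ be the mass below $v$. We call $P$ a *tree model* if all branching probabilities $P(v0)/P(v)$ and $P(v1)/P(v)$ are at least $\gamma$. It *fits* a convex body $A\subset\Omega$ if

$$P(v)\ge0.9\,\frac{\operatorname{vol}(A\cap\Omega_v)}{\operatorname{vol}(A)}\qquad\text{for every node }v.\tag{3}$$

The lower bound $\gamma$ keeps each search short, even when the encoder has to enter a box containing very little of $A$.

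In Algorithm 1, both parties know a tree model $P$, while only the encoder knows a second model $Q$. For a descendant $u$ of $v$, define

$$Z_v(u)=\frac{Q(u)/Q(v)}{P(u)/P(v)},\qquad k_v(u)=\big\lceil\log\max\{1,Z_v(u)\}\big\rceil.$$

The *frontier* of $v$ consists of the first node $u$ on each downward path from $v$ for which $Z_v(u)\ge d$ or $|u|=H$. One step multiplies $Z_v$ by at most $1/\gamma$. Hence every frontier node satisfies

$$0\le k_v(u)<\Lambda:=\lceil\log(d/\gamma)\rceil+1.$$

Positive integers are sent in the prefix-free code of Elias [18], which spends at most $\log m+2\log(1+\log m)+1$ bits on $m$.

---

**Algorithm 1: One run of the encoder**

Start with $v$ at the root. While $v$ is not a leaf, perform the following stage with fresh bits of the seed.

1. Draw a frontier node $u^*$ with probability $Q(u^*)/Q(v)$, and set $k=k_v(u^*)$.
2. For $i=1,2,\dots$, use the $i$-th seed block of this stage to draw a downward path from $v$ according to $P$. Let $u_i$ be its frontier node. If $k_v(u_i)=k$, accept it with probability $2^{-k}Z_v(u_i)$. Stop at the first acceptance, and abandon the run if $i$ exceeds $I=10H\Lambda2^\Lambda$.
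3. Append $i$ and $m=|u_i|-|v|$ to the message, and set $v=u_i$.

---

The decoder regenerates the $i$-th path of each stage and follows it for $m$ steps. It needs only $P$, and it recognizes the end of the message on reaching a leaf. Note that $I=\operatorname{poly}(H)$.

**The compressor.** The encoder rounds $x$ to a cell center $x^\circ$ with $\|x-x^\circ\|_\infty\le h$. A *setting* is a pair $(r,s)$ of positive numbers. It specifies the bodies

$$A=K+rB,\qquad S=x^\circ+sB.\tag{4}$$

For each permitted setting, the encoder uses models $P$ and $Q$ fitting $A$ and $S$, and performs $4H+4$ independent runs. It decodes every run itself and discards those that fail the error test. It sends the shortest remaining message, preceded by the indices of the setting and the run. Let $y$ be the center of the cell reached. There are two versions.

* *General version.* The only setting is $(r,s)=(1,1-1/d)$, and the decoder outputs $y$.
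* *Euclidean version.* Here $B=B_2$, the settings range over a grid of $\mathcal O(d)$ pairs specified in Appendix D, and the decoder outputs $\Pi_K(y)$.

In the Euclidean version, projection removes the part of the error that points away from $K$. The encoder can then aim at a larger ball $S$, which is cheaper to hit.

### B. Use over a Network

Let $\mathcal C$ satisfy $\|\mathcal C(z)-z\|_*\le1-\delta$ whenever $\|z\|_*\le1$. Algorithm 2 applies the scaled-difference update of [1]–[3] along the spanning tree, with an adaptive scale in the spirit of [19]. Agent $i$ and its parent store an estimate $\hat g_i$ of the average gradient over the subtree of $i$. Put

$$\tau=\Big\lceil\frac2\delta\Big(D\ln\frac4\delta+\ln2\Big)\Big\rceil.$$

---

**Algorithm 2: Compressed descent in a general norm**

Initialize $x=x_0$, $\theta=G/2$, and $\hat g_i=0$. Repeat the following iteration.

1. For $t=0,\dots,\tau-1$, every agent $i$ computes
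$$z_i=\frac1{n_i}\Big(\nabla f_i(x)+\sum_{j\text{ child of }i}n_j\hat g_j\Big),\qquad \sigma_{i,t}=2\theta\Big(1+\frac\delta4\Big)\Big(\frac4\delta\Big)^{h_i}\Big(1-\frac\delta2\Big)^t.$$
It updates $\hat g_i\leftarrow\hat g_i+\sigma_{i,t}\,\mathcal C((z_i-\hat g_i)/\sigma_{i,t})$ and sends the encoded message to its parent.
2. The root's messages are relayed unchanged down the tree. After $D$ further rounds, all agents know the root's estimate $\hat g$.
3. All agents compute the same $p$ with $\|p\|\le1$ and $\langle\hat g,p\rangle\ge\|\hat g\|_*/2$.
4. If $\langle\hat g,p\rangle>2\theta$, set $x\leftarrow x-(\theta/\ell)p$. Otherwise, record $x$ as the current output and set $\theta\leftarrow\theta/2$.

---

## IV. Analysis and Main Results

Throughout this section, let

$$\eta=\frac{\log\log(d\kappa)}{\log d}.$$

If $\kappa\le\operatorname{poly}(d)$, then $\eta=\mathcal O(\log\log d/\log d)=o(1)$.

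### A. Message Length Guarantee

The first lemma supplies the tree models. They are never stored in full: a branching probability is computed when it is needed.

**Lemma 1.** *Let $A=\{\phi\le1\}\subset\Omega$, where $\phi:\mathbb R^d\to[0,\infty)$ is convex and vanishes somewhere. Suppose that $\phi$ has a known Lipschitz constant $\Gamma\le\operatorname{poly}(d,\kappa)$ in the $\ell_\infty$-norm and can be evaluated to any precision in polynomial time. For any $\beta\in(0,1)$, a random string determines a tree model that fits $A$ with probability at least $1-\beta$. Given the string, each branching probability is computable in time $\operatorname{poly}(d,\log\kappa,\log(1/\beta))$.*

*Proof.* See Appendix B. ∎

The lemma applies to the bodies in (4), with $\phi(y)=\min_{z\in K}\|y-z\|_B/r$ and $\phi(y)=\|y-x^\circ\|_B/s$, respectively. The first function is evaluated by convex minimization (Appendix A).

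The next lemma shows that dividing the search into stages costs few additional bits.

**Lemma 2.** *Let $P$ fit $A$ and let $Q$ fit $S$. Let $R\ge0$ satisfy $\operatorname{vol}(A)\le2^R\operatorname{vol}(S)$, and let $\mathcal T\subset A\cap S$ be measurable with $\operatorname{vol}(\mathcal T)\ge\frac34\operatorname{vol}(S)$. With probability at least $1/3$, Algorithm 1 reaches a cell that meets $\mathcal T$ and produces at most*

$$R+\mathcal O\big((R+d)\eta\big)$$

*bits. The algorithm need not know $R$ or $\mathcal T$.*

*Proof.* We first analyze the run without the cap $I$ and with exact coins.

**(i) The law of a stage.** Condition on the past, and let $v$ be the current node. Let $\pi_k$ be the probability that step 1 selects the value $k$. Given $k$, one trial proposes and accepts a frontier node $u$ with $k_v(u)=k$ with probability

$$\frac{P(u)}{P(v)}\,2^{-k}Z_v(u)=2^{-k}\,\frac{Q(u)}{Q(v)}.$$

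Thus the accepted index $i$ is geometric with mean $2^k/\pi_k$, and the accepted node has law $Q(u)/(\pi_kQ(v))$ on these nodes. Averaging over $k$, the accepted node has law $Q(u)/Q(v)$ on the frontier, and

$$\mathbb E\big[i\,2^{-k}\mid\text{past}\big]=\#\{k:\pi_k>0\}\le\Lambda.\tag{5}$$

By induction on the remaining depth, the final leaf has law $Q$.

**(ii) Good leaves.** Put $R'=R+4$, and call a node $v$ *heavy* if $Q(v)>2^{R'}P(v)$. Heavy nodes without a heavy proper ancestor have disjoint subtrees, so their total $P$-mass is at most $2^{-R'}$. By (3), the part of $A$ covered by heavy boxes has volume at most

$$2^{-R'}\operatorname{vol}(A)/0.9\le0.07\operatorname{vol}(S).$$

Call a leaf *good* if its cell meets $\mathcal T$ and no node on its path from the root is heavy. The cells of good leaves cover a part of $\mathcal T$ of volume at least $0.68\operatorname{vol}(S)$. Since $Q$ fits $S$, the final leaf is good with probability at least $0.9\cdot0.68>0.6$.

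**(iii) The length of the message.** Suppose that the run has $J$ stages. Write $i_j,m_j,k_j,Z_j$ for the index, path length, level, and accepted ratio of stage $j$. The product $Z_1\cdots Z_j$ equals $Q(v)/P(v)$ at the node reached after stage $j$. If the final leaf is good, all these products are at most $2^{R'}$. Also $Z_j\ge d$ for $j<J$. In that case,

$$J\le1+\frac{R'}{\log d}\le J_0:=\Big\lceil\frac{R'+d}{\log d}\Big\rceil,\qquad\sum_{j=1}^Jk_j\le R'+J_0.\tag{6}$$

For the second bound, use the product of all $J$ ratios if $Z_J\ge1$, and the product of the first $J-1$ otherwise.

By (5), $J\le H$, and Markov's inequality, each of the events

$$\sum_{j\le\min\{J,J_0\}}i_j2^{-k_j}\le10\Lambda J_0,\qquad\qquad\sum_{j\le J}i_j\le I\tag{7}$$

has probability at least $0.9$. So with probability above $0.4$, the leaf is good and both events hold. The cap is then never exceeded. By concavity of the logarithm and $\sum_jm_j=H$,

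$$\sum_j\log i_j\le\sum_jk_j+\sum_j\log(1+i_j2^{-k_j})\le R'+J_0+J_0\log(1+10\Lambda),$$

$$\sum_j\log m_j\le J_0\log(1+H/J_0).$$

The code for $i_j$ has $\log i_j+\mathcal O(\log\log I)$ bits, and the code for $m_j$ has at most $3\log m_j+1$ bits. Each of $\log\Lambda$, $\log\log I$, and $\log(1+H/J_0)$ is $\mathcal O(\log\log(d\kappa))$. The total length is therefore

$$R'+\mathcal O\big(J_0\log\log(d\kappa)\big)=R+\mathcal O\big((R+d)\eta\big).$$

Finally, the capped run uses polynomially many coins with rational biases. Simulating each with polynomially many fair bits changes its law by at most $0.01$ in total variation. The success probability remains above $1/3$. ∎

We call a run *successful* if it satisfies the conclusion of Lemma 2.

### B. Arbitrary Norms

**Theorem 1.** *Let $K$ and $B$ be norm balls satisfying Assumption 1. The general version is an efficient $b$-bit $(K,B)$-compressor with*

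$$b\le\mathcal R(K,B)+\mathcal O\big((\mathcal R(K,B)+d)\,\eta\big),$$

*where the implied constant is absolute. In particular, if $\kappa\le\operatorname{poly}(d)$, then*

$$b\le(1+o(1))\big(\mathcal E(K,B)+d\big).$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Fix a rational $\lambda=1-\delta\in(0,1)$. For every norm ball $K$ satisfying Assumption 1, with any $\kappa$, there is an efficient $b$-bit $(K,\lambda K)$-compressor with*

$$b\le d\log\Big(1+\frac1\lambda\Big)+\mathcal O\Big(\frac{d\log\log d}{\log d}\Big).$$

*The implied constant depends only on $\lambda$.*

*Proof.* Both parties apply the same deterministic rounding algorithm (Fact 2 in Appendix A). In the new coordinates, $K$ and $\lambda K$ satisfy Assumption 1 with $\kappa\le\operatorname{poly}(d)$. Since $K+\lambda K=(1+\lambda)K$, we have $\mathcal R(K,\lambda K)=d\log(1+1/\lambda)$. Apply Theorem 1. ∎

**Remark 3.** Comparing volumes shows that every norm requires $b\ge d\log(1/\lambda)$. The $\ell_\infty$-norm can require more. If $\lambda<1/m$ for a positive integer $m$, then the $(m+1)^d$ points of the grid of spacing $2/m$ in $[-1,1]^d$ need distinct messages. Hence $b\ge d\log(m+1)$, which matches the leading term of Theorem 2 as $\lambda\uparrow1/m$. The case $m=1$ shows that one bit per coordinate is the exact asymptotic threshold for obtaining a contraction in all norms.

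### C. Euclidean Error

For Euclidean error, the decoder's projection halves the excess in Theorem 1.

**Theorem 3.** *Fix a rational $\lambda>0$. Let $K$ be a norm ball satisfying Assumption 1, and put $\mathcal E=\mathcal E(K,B_2)$. There is an efficient $b$-bit $(K,\lambda B_2)$-compressor with*

$$b\le\mathcal E+\frac d2\log\Big(1+\frac1{\lambda^2}\Big)+\mathcal O\big((\mathcal E+d)\,\eta\big).\tag{8}$$

*The implied constant depends only on $\lambda$. Neither party needs to know $\mathcal E$ or a covering of $K$.*

*Proof.* See Appendix D. ∎

The second term of (8) cannot be reduced, even with an unrestricted encoder.

**Theorem 4.** *Fix $\lambda>0$. There is a family of norm balls $K_u$, indexed by unit vectors $u$, that satisfy Assumption 1 with $\kappa=\mathcal O(\sqrt d)$, have $\mathcal E(K_u,B_2)=\mathcal O(\log d)$, and have the following property. Consider any seeded scheme that, for every $u$, is a $b$-bit $(K_u,\lambda B_2)$-compressor with probability at least $1/2$. Suppose that its decoder learns about $K_u$ only through the message and at most $M$ oracle calls. Then*

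$$b+\log(M+1)\ge\frac d2\log\Big(1+\frac1{\lambda^2}\Big)-\mathcal O(\log d).$$

*This holds even if the oracle is exact and the encoder knows $u$ and has unlimited time.*

*Proof.* See Appendix E. ∎

**Remark 4.** Take $\lambda=1$ and $\kappa\le\operatorname{poly}(d)$. With unlimited computation, the optimal length is $\lceil\mathcal E\rceil$. Theorems 3 and 4 show that the worst-case additional cost of efficiency is half a bit per coordinate, to first order. Allowing $2^{o(d)}$ oracle calls instead of polynomially many does not change this constant.

**Remark 5.** A half-bit excess also appears in the theory of entropy-coded dithered lattice quantization [20]. That theory concerns mean-square error and an entropy coder matched to a source distribution. Theorem 3 concerns every input of a body given by an oracle, and it bounds the running time. The hidden spike used for Theorem 4 is a device known from oracle lower bounds for approximating the diameter of a convex body [21].

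### D. Distributed Nonconvex Optimization

**Theorem 5.** *Let Assumptions 1–4 hold, and fix a rational $\delta\in(0,1)$. Run Algorithm 2 with the compressor of Theorem 2 for the dual norm. With probability at least $1-2^{-d}$ over the seed, the following statements hold.*

*(i) In each round, each edge carries at most one message in each direction. Its length is at most $d\log(1+\frac1{1-\delta})+o(d)$.*

*(ii) For every $\varepsilon\in(0,G]$, the agents record a common point with $\|\nabla f(x)\|_*\le\varepsilon$ within*

$$\mathcal O\Big(D\Big(\frac{\ell\,(f(x_0)-f^*)}{\varepsilon^2}+\log\frac{2G}\varepsilon\Big)\Big)\quad\text{rounds}.$$

*(iii) If Assumption 5 also holds, then $\mathcal O\big(D(1+\ell/\nu)\log(2G/\varepsilon)\big)$ rounds suffice.*

*The implied constants depend only on $\delta$.*

*Proof.* See Appendix F. ∎

**Remark 6.** Algorithm 2 uses a spanning tree and returns a selected point. The method of [1] uses a graph Laplacian and bounds an average over all iterates, so the two guarantees are not directly comparable. The new ingredient here is the compressor. It gives dimension-free bounds with $\mathcal O(d)$-bit messages and polynomial-time coding in every norm.

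## V. Conclusions

Given an evaluation oracle and a common seed, every norm admits a polynomial-time locally-bounded compressor with slightly more than one bit per coordinate in high dimension. For polynomially bounded regions and Euclidean error, the worst-case price of efficiency in the oracle model is exactly half a bit per coordinate. Over all error norms, our results place that price between one half and one bit. The construction calls a volume algorithm many times, so its running time is a polynomial of high degree, and we make no claim of practical speed. Faster constructions, the exact price for general error norms, and the need for a random seed remain open.

## Appendix

### A. Technical Preliminaries

We use four known results. In the first three, $C\subset\mathbb R^d$ is a convex body given by a weak membership oracle in the sense of [12], together with an explicit inscribed ball and an explicit enclosing ball. "Polynomial" includes polynomial dependence on $d$ and on the encoding lengths of these balls.

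**Fact 1** (convex minimization [12, Sec. 4.3]). Let $\phi$ be convex and $\Gamma$-Lipschitz, with an evaluation oracle. A point of $C$ whose value is within $\iota$ of $\min_C\phi$ can be found deterministically in time polynomial in $\log\Gamma$ and $\log(1/\iota)$.

**Fact 2** (rounding [12, Sec. 4.6]). If $C$ is a norm ball, an invertible rational linear map $L$ with $B_2\subset LC\subset\operatorname{poly}(d)B_2$ can be found deterministically in polynomial time.

**Fact 3** (volume computation [13]). A randomized algorithm returns a number in $[(1-\gamma)\operatorname{vol}(C),\operatorname{vol}(C)]$ with probability at least $1-\beta$, in time polynomial in $1/\gamma$ and $\log(1/\beta)$.

**Fact 4** (concentration [22, Ch. 2]). If $U$ is uniform on $B_2$ and $F$ is 1-Lipschitz in the Euclidean norm, then $\operatorname{Var}F(U)\le c_0/d$ for an absolute constant $c_0$.

### B. Proof of Lemma 1

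Put $\mu(v)=\operatorname{vol}(A\cap\Omega_v)/\operatorname{vol}(A)$ and $\iota=\gamma^H/(4d)$. Note that $\log(1/\iota)$ is polynomial in $H$.

**(i) Volume estimates.** For a node $v$, use Fact 1 to find $y_v\in\Omega_v$ with $\phi(y_v)\le\min_{\Omega_v}\phi+\iota$. Evaluate $\phi(y_v)$ to within $\iota$.

If the computed value exceeds $1-2\iota$, set $\hat V(v)=0$. In this case $\phi>1-4\iota$ on $\Omega_v$. Shrink $A$ by the factor $1-4\iota$ about a zero of $\phi$. By convexity, $\phi\le1-4\iota$ on the shrunken body, so it lies in $A$ and misses $\Omega_v$. Consequently,

$$\mu(v)\le1-(1-4\iota)^d\le\gamma^H.\tag{9}$$

Otherwise, $\phi(y_v)\le1-\iota$. Then $A\cap\Omega_v$ contains the explicit box

$$\Omega_v\cap\big(y_v+[-\iota/\Gamma,\iota/\Gamma]^d\big),$$

whose sides are at least $\min\{h,\iota/\Gamma\}$. Evaluating $\phi$ gives a weak membership oracle for $A\cap\Omega_v$. Let $\hat V(v)\ge0$ be the estimate of its volume from Fact 3, with failure probability $\beta2^{-H-1}$.

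Use the same random string at every node. There are fewer than $2^{H+1}$ nodes, so all estimates are correct with probability at least $1-\beta$. On this event, $\hat V(v)\le\mu(v)\operatorname{vol}(A)$ for every $v$. By (9), we also have $\hat V(v)\ge(1-\gamma)\mu(v)\operatorname{vol}(A)$ whenever $\mu(v)>\gamma^H$.

**(ii) The model.** For $c\in\{0,1\}$, define

$$\frac{P(vc)}{P(v)}=\gamma+(1-2\gamma)\,\frac{\hat V(vc)}{\hat V(v0)+\hat V(v1)},$$

reading the last fraction as $1/2$ if its denominator vanishes. This is a tree model.

If $\mu(v)\le\gamma^H$, then $P(v)\ge\gamma^H\ge\mu(v)$. Otherwise, every node on the path to $v$ has $\mu$-mass above $\gamma^H$. Each edge $(u,uc)$ of that path then has branching probability at least $(1-2\gamma)(1-\gamma)\mu(uc)/\mu(u)$. Multiplying along the path gives

$$P(v)\ge(1-3\gamma)^H\mu(v)\ge0.9\,\mu(v).\qquad∎$$

### C. Proof of Theorem 1

**(i) One input.** We have $\|x-x^\circ\|_B\le\kappa h\le1/(4d)$. Hence

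$$S=x^\circ+(1-1/d)B\subset x+B\subset K+B=A.$$

Since $(1-1/d)^{-d}\le4$, Lemma 2 applies with $\mathcal T=S$ and $R=\mathcal R(K,B)+2$. In a successful run, the cell with center $y$ meets $S$. Therefore

$$\|y-x\|_B\le\frac1{4d}+\Big(1-\frac1d\Big)+\frac1{4d}=1-\frac1{2d}.$$

Because of this margin, a finite-precision test can accept every successful run and reject every run with error above 1.

**(ii) All inputs.** The runs depend on $x$ only through $x^\circ$, which takes at most $2^H$ values. In Lemma 1, take $\beta$ to be $2^{-d-2}$ divided by the total number of bodies $A$ and $S$ that can occur. Then $\log(1/\beta)=\mathcal O(H)$, and all models fit their bodies with probability at least $1-2^{-d-2}$.

Condition on any such models. The runs use independent parts of the seed. For a fixed $x^\circ$, all $4H+4$ runs are unsuccessful with probability at most

$$(2/3)^{4H+4}\le2^{-2H-2}.$$

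A union bound over $x^\circ$, together with $H\ge d$, shows that every input has a successful run with overall probability at least $1-2^{-d}$.

The header takes $\mathcal O(\log H)=\mathcal O(d\eta)$ bits, so Lemma 2 gives the stated length. Each run evaluates $\operatorname{poly}(H)$ branching probabilities, so both algorithms take polynomial time. The last assertion follows from (2). ∎

### D. Proof of Theorem 3

Constants in this proof may depend on $\lambda$. We may enlarge $\kappa$ to at least $\sqrt d$, which changes $\eta$ by at most a constant factor. For bounded $d$, the claim follows from Theorem 1 with $B=\lambda B_2$ and from (2). So assume that $d$ is large.

Put $s_0=\lambda+2\lambda^2$. Choose a rational $\zeta=\Theta(d^{-1/2})$ with

$$\max\{1,2\sqrt{c_0}\,s_0\}\,d^{-1/2}\le\zeta\le1.$$

Every cell has Euclidean diameter at most $\zeta$, and $\|x-x^\circ\|_2\le\zeta$. The permitted settings are the pairs of positive multiples of $\zeta$ with $s\le s_0$ and $r\le s_0+3\zeta$. There are $\mathcal O(d)$ of them. We show that one of them, depending only on $x^\circ$, gives both small error and a short message.

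**(i) Choice of the setting.** Let $U$ be uniform on $B_2$, and define

$$m(s)=\mathbb E\operatorname{dist}(x^\circ+sU,K),\qquad\psi(s)=s^2-m(s)^2.$$

The function $m$ is 1-Lipschitz and satisfies $0\le m(s)\le s+\zeta$. Hence $\psi$ is $\mathcal O(1)$-Lipschitz on $[0,s_0]$.

Let $s$ be the largest multiple of $\zeta$ in $(0,s_0]$ such that

$$\psi(s)\le\lambda^2-(8s_0+9)\zeta.\tag{10}$$

Since $\psi(s)\le s^2$, such an $s$ exists and $s\ge\lambda/2$ for large $d$. Write $m=m(s)$. By maximality of $s$, at least one of the following holds:

$$s>s_0-\zeta,\qquad\text{or}\qquad s^2\ge\lambda^2+m^2-\mathcal O(\zeta).\tag{11}$$

Let $r$ be the multiple of $\zeta$ in $[m+\zeta,m+2\zeta)$. With $A$ and $S$ as in (4), put

$$\mathcal T=\{y\in S:\ |\operatorname{dist}(y,K)-m|\le\zeta\}.$$

Then $\mathcal T\subset A\cap S$. Fact 4 and Chebyshev's inequality give $\operatorname{vol}(\mathcal T)\ge\frac34\operatorname{vol}(S)$.

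**(ii) The error.** Let $y$ be the center of a cell that meets $\mathcal T$. Then $\|y-x\|_2\le s+2\zeta$ and $\operatorname{dist}(y,K)\ge\max\{0,m-2\zeta\}$. In particular, $\operatorname{dist}(y,K)^2\ge m^2-4\zeta m$. Since $x\in K$ and $K$ is convex,

$$\begin{aligned}\|\Pi_K(y)-x\|_2^2&\le\|y-x\|_2^2-\operatorname{dist}(y,K)^2\\&\le\psi(s)+4\zeta s+4\zeta^2+4\zeta m\\&\le\psi(s)+(8s_0+8)\zeta\ \le\ \lambda^2-\zeta,\end{aligned}$$

where the last step uses (10). The projection can be computed to any precision by Fact 1, because the squared distance is strongly convex. The margin $\zeta$ absorbs the errors of this computation and of the encoder's test.

**(iii) The length.** By (2),

$$\frac{\operatorname{vol}(A)}{\operatorname{vol}(S)}\le2^{\mathcal E}\Big(\frac{1+r}s\Big)^d.$$

We claim that

$$\frac{1+r}s\le\sqrt{1+\lambda^{-2}}+\mathcal O(\zeta).\tag{12}$$

In the first case of (11), $r\le s+3\zeta$ gives $(1+r)/s\le1+1/s_0+\mathcal O(\zeta)$, and

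$$\Big(1+\frac1{s_0}\Big)^2=1+\frac{1+2\lambda+4\lambda^2}{\lambda^2(1+2\lambda)^2}\le1+\lambda^{-2}.$$

In the second case, $(1+r)/s\le(1+m)/\sqrt{\lambda^2+m^2}+\mathcal O(\zeta)$. The Cauchy–Schwarz inequality gives

$$1+m=\lambda^{-1}\cdot\lambda+1\cdot m\le\sqrt{1+\lambda^{-2}}\,\sqrt{\lambda^2+m^2}.$$

This proves (12). Thus Lemma 2 applies with

$$R=\mathcal E+\frac d2\log(1+\lambda^{-2})+\mathcal O(\sqrt d).$$

The encoder tries all settings, including this one. The argument of Appendix C(ii) now gives a successful run for all inputs simultaneously, with probability at least $1-2^{-d}$. Since $\sqrt d=\mathcal O(d\eta)$, the bound (8) follows. ∎

### E. Proof of Theorem 4

Put $\omega=\sqrt{1+\lambda^2}$ and $q=1-1/d$, and define

$$K_u=\operatorname{conv}\big(qB_2\cup\{\omega u,-\omega u\}\big).$$

Since $qB_2\subset K_u\subset\omega B_2$, we may take $\kappa=\mathcal O(\sqrt d)$. Also $K_u\subset[-\omega u,\omega u]+qB_2$. Unit balls centered at a $1/d$-net of this segment cover $K_u$, so $N(K_u,B_2)=\mathcal O(d)$.

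Put $a=q/\omega$. Call a point $y$ *aligned* with $u$ if $|\langle y,u\rangle|>a\|y\|_2$. We need two observations.

First, if $y\ne0$ is not aligned, then $\|y\|_{K_u}=\|y\|_2/q$. Indeed, the linear functional $\langle y/\|y\|_2,\cdot\rangle$ is at most $q$ on $K_u$, which gives the lower bound. The inclusion $qB_2\subset K_u$ gives the upper bound.

Second, every valid reconstruction $y$ of the input $\omega u$ is aligned. The condition $\|y-\omega u\|_2\le\lambda<\omega$ forces $y\ne0$. The distance from $\omega u$ to the line through $y$ is at most $\lambda$, so

$$\frac{\langle y,u\rangle^2}{\|y\|_2^2}\ge1-\frac{\lambda^2}{\omega^2}=\frac1{\omega^2}>a^2.$$

Now fix the seed. Run the decoder on every string of length at most $b$, answering a query $y$ by $\|y\|_2/q$ and allowing at most $M$ queries. Collect all queries and outputs in a set $Y$. This set does not depend on $u$, and $|Y|\le2^{b+1}(M+1)$.

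Suppose that no point of $Y$ is aligned with $u$. By the first observation, these executions coincide with the executions for $K_u$. By the second, no message gives a valid reconstruction of $\omega u$.

Choose $u$ uniformly on the unit sphere, independently of the seed. For a fixed unit vector $w$, the density of $\langle w,u\rangle$ at $z\in[-1,1]$ is at most $\sqrt d\,(1-z^2)^{(d-3)/2}$. Moreover, $1-a^2=(1+\lambda^{-2})^{-1}+\mathcal O(1/d)$. A fixed point is therefore aligned with probability at most

$$2\sqrt d\,(1-a^2)^{(d-3)/2}=\mathcal O(\sqrt d)\,(1+\lambda^{-2})^{-d/2}.$$

Taking a union bound over $Y$ and averaging over the seed gives

$$\frac12\le2^{b+1}(M+1)\,\mathcal O(\sqrt d)\,(1+\lambda^{-2})^{-d/2}.$$

Taking logarithms completes the proof. ∎

### F. Proof of Theorem 5

By Fact 1, the dual norm and the direction $p$ can be computed deterministically in polynomial time. The dual norm satisfies Assumption 1 with $d\kappa$ in place of $\kappa$. Condition on a seed for which the compressor of Theorem 2 is valid.

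**(i) Inputs stay in the local region.** Let $g_i$ be the average of $\nabla f_j(x)$ over the subtree of $i$. We show that at the start of every iteration,

$$\|\hat g_i-g_i\|_*\le2\theta\qquad\text{for all }i.\tag{13}$$

This holds initially because $2\theta=G$. Assume (13), and put $M_{i,t}=2\theta(4/\delta)^{h_i}(1-\delta/2)^t$. We claim that $\|\hat g_i-g_i\|_*\le M_{i,t}$ before round $t$ of step 1.

The claim holds for $t=0$. Suppose that it holds for $t$. The children of $i$ have height at most $h_i-1$, and their weights $n_j/n_i$ sum to at most one. Hence

$$\|z_i-g_i\|_*\le\frac\delta4M_{i,t},\qquad\|z_i-\hat g_i\|_*\le\Big(1+\frac\delta4\Big)M_{i,t}=\sigma_{i,t}.$$

The compressor's input is thus in the unit ball. After the update, the error is at most

$$(1-\delta)\sigma_{i,t}+\frac\delta4M_{i,t}\le\Big(1-\frac\delta2\Big)M_{i,t}=M_{i,t+1}.$$

By the choice of $\tau$, all errors are at most $\theta$ after step 1. Step 4 either changes each $g_i$ by at most $\theta$, by Assumption 3, or leaves $x$ unchanged and halves $\theta$. In both cases (13) holds for the next iteration.

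Each iteration takes $\tau+D=\mathcal O(D)$ rounds, with at most one message per edge and direction in each round. This proves statement (i).

**(ii) Descent.** In step 4 we have $\|\hat g-\nabla f(x)\|_*\le\theta$. If $x$ moves, then $\langle\nabla f(x),p\rangle>\theta$, and smoothness gives

$$f\Big(x-\frac\theta\ell p\Big)\le f(x)-\frac\theta\ell\langle\nabla f(x),p\rangle+\frac{\theta^2}{2\ell}\le f(x)-\frac{\theta^2}{2\ell}.\tag{14}$$

If $x$ is recorded, then $\|\hat g\|_*\le4\theta$, so $\|\nabla f(x)\|_*\le5\theta$.

Consider the first record made with $\theta\le\varepsilon/5$. Up to that time $\theta>\varepsilon/10$. By (14), there are at most $200\ell(f(x_0)-f^*)/\varepsilon^2$ moves. There are $\mathcal O(\log(2G/\varepsilon))$ records. This proves statement (ii).

**(iii) The P–L case.** When a value of $\theta$ is first used, the current point satisfies $\|\nabla f(x)\|_*\le10\theta$. This follows from the preceding record or from the initialization. Assumption 5 then gives $f(x)-f^*\le50\theta^2/\nu$. By (14), at most $100\ell/\nu$ moves occur before $\theta$ is halved again. This proves statement (iii). ∎
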